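# When Experiments Solve the Multiple Explanation Problem: A Trichotomy for Abductive Theories with Independent Gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abductive explanation-based learning chooses among the explanations of an example by listing all of them. This is infeasible when a theory has many gaps to be filled by assumptions, since the explanations are then exponentially numerous. We ask when experiments, that is, membership queries, can replace the enumeration. We consider theories with $n$ independent gaps, each filled from a fixed finite menu, and unknown concepts defined by $k$ of the resulting rules. A finite test assigns every menu to one of three types. For the first, a deterministic algorithm learns the concept exactly, from experiments and equivalence queries, in polynomial time. For the second, it takes time $n^{O(\log k)}$, and the problem is at least as hard as learning DNF formulas of logarithmic width. For the third, the problem is equivalent to learning arbitrary DNF. If one-way functions exist and juntas on logarithmically many variables are hard to learn from random examples, then only the first type is learnable in polynomial time. A variant of the algorithm exactly learns $k$-term DNF formulas whose terms have equal length in deterministic time $n^{O(\log k)}$. This improves on the randomized quasi-polynomial pac-learning algorithm of Alman, Nadimpalli, Patel and Servedio.

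**Keywords.** Explanation-based learning, theory specialization, membership queries, DNF formulas

## 1. Introduction

### 1.1. Motivation

An imperfect domain theory may explain an example in many ways, most of them wrong. Cohen (1992) showed that this *multiple explanation problem* costs little in examples. His algorithm, abductive explanation-based learning (A-EBL), generalizes every explanation to a rule, discards the rules that cover negative examples, and selects a small cover of the positive examples from the rest.

The price is that every explanation must be generated. As Cohen points out in his Section 2.3, the number of explanations multiplies with each point at which the theory is incomplete. The abductive theories that motivate A-EBL are therefore beyond its reach unless they have very few gaps.

Rajamoney and DeJong (1988) proposed another way to choose among explanations, which is to perform experiments. Cohen (Section 5.1) expected experimentation to lower the time and sample complexity of learning. This raises the question studied here: *for which theories do experiments remove the exponential cost of multiple explanations?*

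This paper makes two contributions.

*A classification.* We classify all theories whose gaps are filled independently from a fixed finite menu of assumptions. There are three types, and the type depends only on how the assumptions overlap. The polynomial-time type goes well beyond the familiar monotone case. It contains theories in which *every* instance has $2^n$ explanations, so that no experiment can isolate one.

*An algorithm for rules of comparable generality.* For every menu, including those of the hardest type, time $n^{O(\log k)}$ suffices if the $k$ correct rules cover the same number of instances up to a factor polynomial in $k$. A special case is DNF with terms of equal length. Alman et al. (2025a) pac-learn this class with membership queries in time $\exp(\log^{O(1)}(nk))$, using a new theory of locally mixing random walks. Our algorithm is deterministic, has exponent $O(\log k)$, and works in the more demanding model of exact learning.

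### 1.2. Overview

Section 2 defines the problem, states the classification, and presents an algorithm called X-EBL. Section 3 proves the classification. Section 4 treats rules of comparable generality. We close with related work and open problems.

Throughout, examples and experiments are free of noise. The menu is fixed, and all hidden constants, including those in exponents, may depend on it.

## 2. Abductive EBL with experiments

### 2.1. The theory specialization problem

Let $\Sigma$ be a set of $q\ge2$ *values*. A *menu* $\Gamma$ is a family of $\gamma$ nonempty subsets of $\Sigma$, called *assumptions*. An assumption is identified with the set of values that it can explain. The associated domain theory is

$$\textit{gap}(X_1)\wedge\dots\wedge\textit{gap}(X_n)\Rightarrow\textit{plausible}(X_1,\dots,X_n),$$

$$\textit{in}_M(X)\Rightarrow\textit{gap}(X)\qquad\text{for each }M\in\Gamma,$$

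where the operational predicate $\textit{in}_M$ tests membership in $M$.

A proof chooses one assumption for each gap. Explanation-based generalization turns it into a *rule* $B=B_1\times\dots\times B_n$ with *sides* $B_i\in\Gamma$. The explanations of an instance $x\in\Sigma^n$ correspond to the rules that contain it.

**Definition 1** *In the theory specialization problem* TSP$(\Gamma)$, *the learner is given $n,k\ge2$ and must learn an unknown concept $C\subseteq\Sigma^n$ that is a union of at most $k$ rules.*

We fix one such representation of $C$ and call its members the *correct rules*. An *experiment* asks whether a chosen instance is in $C$.

We use two standard models, both with experiments unless stated otherwise. In *exact learning* (Angluin, 1988), the learner also makes equivalence queries: it proposes a hypothesis and receives a counterexample unless the hypothesis equals $C$. In *pac-learning* (Valiant, 1984), it receives labeled examples from an arbitrary distribution and must achieve error at most $\epsilon$ with probability at least $1-\delta$. Our algorithms use unions of rules as hypotheses. Our hardness results allow arbitrary circuits.

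### 2.2. Three types of domain theory

Let $\Gamma(a)$ be the set of assumptions containing the value $a$. Write $a\preceq b$ if $\Gamma(a)\subseteq\Gamma(b)$, write $a\prec b$ if the inclusion is strict, and write $a\sim b$ if the two sets are equal. Every assumption is closed upward under $\preceq$, and every concept is closed upward in each coordinate.

**Definition 2**

- *A value $a\in M$ is* critical *for $M$ if no $c\in M$ satisfies $c\prec a$.*
- *Two distinct assumptions are* rivals *if some value is critical for both.*
- *The* reach *of $M$ is $M^*=\bigcup\{D\in\Gamma: M\subseteq D\}$.*

**Definition 3** *A menu has*

- type I *if $N\not\subseteq M^*$ for every ordered pair of rivals $M,N$;*
- type III *if some two rivals lie in a common assumption, that is, $M\cup N\subseteq D$ for some $D\in\Gamma$;*
- type II *otherwise.*

Since $M\cup N\subseteq D$ implies $N\subseteq M^*$, every menu has exactly one type.

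Call a DNF formula on $m$ variables *narrow* if each term has at most $\log_2m$ literals. Our main result is the following.

**Theorem 1** *Let $\Gamma$ be a fixed menu.*

1. *If $\Gamma$ has type I, then a deterministic algorithm exactly learns* TSP$(\Gamma)$ *in time $(nk)^{O(1)}$, using $k^{O(1)}$ equivalence queries and $k^{O(1)}n\log^2n$ experiments.*
2. *If $\Gamma$ has type II, then the same algorithm exactly learns* TSP$(\Gamma)$ *in time $n^{O(\log k)}$, and learning narrow DNF reduces to* TSP$(\Gamma)$.
3. *If $\Gamma$ has type III, then* TSP$(\Gamma)$ *and learning arbitrary DNF reduce to each other.*

*The reductions take polynomial time and hold for both exact learning and pac-learning, with experiments.*

### 2.3. Some examples

*Thresholds.* Cohen's theory for an unknown cutoff has nested assumptions. If $M\subsetneq N$ in such a menu, every value in $N\setminus M$ lies strictly below every value in $M$. There are no rivals, and the type is I. Monotone DNF is the case $\Gamma=\{\{1\},\{0,1\}\}$.

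*Incomparable assumptions.* If no assumption contains another, then $M^*=M$, and the type is I. Thus, for fixed $q$, unions of congruent axis-parallel cubes lying in $\{1,\dots,q\}^n$ are learnable in time polynomial in both the dimension and the number of cubes. Another case is $\Gamma=\{\{0,1\},\{1,2\},\{0,2\}\}$, where every instance has exactly $2^n$ explanations.

*Abstraction.* In Cohen's bridge theory, a suit may be preferred because it is longer ($l$), higher ($h$), or both ($b$). The menu $\{\{l,b\},\{h,b\}\}$ has type I. His extension ANA-EBL lets a rule treat a subgoal as operational, which here adds the assumption $\{l,h,b\}$. The value $l$ is then critical for both $\{l,b\}$ and $\{l,h,b\}$, so allowing this at every gap gives type III.

*A menu of type II.* Take

$$M=\{a,b\},\quad N=\{a,c,d\},\quad P=\{b,c,d\},\quad D_1=\{a,b,c,e\},\quad D_2=\{a,b,d,f\}.$$

The values $a,b,c,d$ are pairwise incomparable. The only critical value of $D_1$ is $e$, and that of $D_2$ is $f$. So the rival pairs are the pairs among $M,N,P$. Each has union $\{a,b,c,d\}$, which lies in no assumption. However, $N\subseteq D_1\cup D_2=M^*$.

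### 2.4. The X-EBL algorithm

X-EBL takes one positive example and returns a short list of its explanations. It first moves down in the order $\preceq$ while staying in $C$. It then builds explanations one gap at a time, testing each partial explanation by experiment.

The experiments come from a small sample space. Let $\ell=\lceil\log_2q\rceil$ and $Q=2^\ell$. For every $r$, one can construct a multiset $\Omega_r\subseteq(\{0,1\}^\ell)^n$ of size $2^{O(r)}\log^2n$, in time polynomial in $n$ and $2^r$, such that

$$\tfrac12\Pr_{\rm unif}[F]\le\Pr_{\Omega_r}[F]\le\tfrac32\Pr_{\rm unif}[F]\tag{1}$$

for every event $F$ that depends on at most $r$ of the $n$ blocks. This is the almost $s$-wise independent space of Naor and Naor (1993) and Alon et al. (1992), with $s=\ell\min(r,n)$ and error $2^{-s-1}$ for each pattern of $s$ bits.

Fix a surjection $\phi_M:\{0,1\}^\ell\to M$ for each $M\in\Gamma$. A *prefix* is a product $B=B_1\times\dots\times B_j$ of assumptions. Its *test points* are

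$$y(B,\omega)=(\phi_{B_1}(\omega_1),\dots,\phi_{B_j}(\omega_j)),\qquad\omega\in\Omega_r.$$

Given a positive instance $z$, put

$$C_j=\{y\in\Sigma^j:(y,z_{j+1},\dots,z_n)\in C\}.$$

A prefix of length $j$ *passes* if all its test points lie in $C_j$.

Finally, let $\theta=1-1/Q$, let $t=O(\log k)$ be the least integer with $\theta^t\le1/(4k)$, and take $r=2t$.

> **Algorithm** X-EBL$(x)$, for a positive example $x$:
>
> 1. Set $z\leftarrow x$. For $i=1,\dots,n$, replace $z_i$ by a value that is $\prec$-minimal among those $c\preceq x_i$ that keep $z$ in $C$.
> 2. For each $i$, let $K_i$ be the set of assumptions for which $z_i$ is critical.
> 3. Let $L_0$ contain only the empty prefix. For $j=1,\dots,n$, set
> $$L_j\leftarrow\{B\times M: B\in L_{j-1},\ M\in K_j,\ B\times M\text{ passes}\}.$$
> 4. Return $L_n$.

## 3. Formal analysis of X-EBL

We show in turn that the list contains a correct rule, that it stays short, and that such lists suffice for learning. We then give the reductions.

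### 3.1. Competence results

**Lemma 1** *For every menu,* X-EBL$(x)$ *returns a list that includes a correct rule containing $x$.*

**Proof:** The instance $z$ produced by step 1 is positive, so some correct rule $B$ contains it. Since $z_i\preceq x_i$ for all $i$, this rule also contains $x$.

Suppose that some $c\in B_i$ has $c\prec z_i$. Replacing $z_i$ by $c$ gives a point of $B$. By upward closure, $(z_1,\dots,z_{i-1},c,x_{i+1},\dots,x_n)\in C$, which contradicts the choice of $z_i$. Hence $B_i\in K_i$ for every $i$.

The prefix of $B$ of length $j$ is contained in $C_j$, so it passes. By induction it belongs to $L_j$. ■

### 3.2. Complexity results

Let $\mathcal R_j$ consist of the length-$j$ prefixes of those correct rules $A$ with $z_i\in A_i$ for all $i>j$. Then $|\mathcal R_j|\le k$, and $C_j$ is the union of $\mathcal R_j$. For prefixes $A,B$ of equal length, define

$$E(A,B)=\{i:B_i\not\subseteq A_i\}.$$

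The next lemma says that a passing prefix is nearly contained in a correct one, even if we prescribe a few values that the correct one must explain.

**Lemma 2** *Suppose that $r\ge2t$ and that a prefix $B$ of length $j$ passes. Let $S\subseteq\{1,\dots,j\}$ have size at most $t$, and let $c_i\in B_i$ for $i\in S$. Then some $A\in\mathcal R_j$ intersects $B$, has $c_i\in A_i$ for all $i\in S$, and satisfies $|E(A,B)\setminus S|<t$.*

**Proof:** Let $F$ be the event that the test point $y=y(B,\omega)$ has $y_i=c_i$ for all $i\in S$. Let $p>0$ be its probability for uniform $\omega$. By (1), $\Pr_{\Omega_r}[F]\ge p/2$.

Call $A\in\mathcal R_j$ *far* if $|E(A,B)\setminus S|\ge t$. For a far $A$, select $t$ of these positions. For uniform $\omega$, each selected position has $y_i\in A_i$ with probability at most $\theta$, independently of the others and of $F$. Applying (1) to $S$ and the selected positions gives

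$$\Pr_{\Omega_r}[F\text{ and }y\in A]\le\tfrac32\,p\,\theta^t\le\frac{3p}{8k}.$$

The sum over all far $A$ is less than $p/2$. So some test point satisfies $F$ and lies in no far prefix. As $B$ passes, that point lies in some $A\in\mathcal R_j$, and this $A$ has the required properties. ■

**Lemma 3** *If $\Gamma$ has type I or II, then $|L_j|\le k(n\gamma+1)^t$ for all $j$. If $\Gamma$ has type I, then $|L_j|\le k^2\gamma^{2t}$.*

The second bound is polynomial in $k$ and independent of $n$. The idea is that one correct rule determines a passing prefix outside a few positions, and a second correct rule reveals where those positions are.

**Proof:** Distinct members of $K_i$ are rivals. Since the type is not III, each $D\in\Gamma$ contains at most one member of $K_i$. Denote that member by $\pi_i(D)$, and put $\pi_i(D)=\bot$ if there is none. For $B\in L_j$ and $A\in\mathcal R_j$,

$$i\notin E(A,B)\iff\pi_i(A_i)=B_i.\tag{2}$$

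Fix $B\in L_j$. Lemma 2 with no prescribed values gives an $A\in\mathcal R_j$ for which $S=E(A,B)$ has size less than $t$. By (2), $B$ is determined by $A$, the set $S$, and its own sides on $S$. This proves the first bound.

Now suppose the type is I. For $i\in S$, choose $c_i\in B_i$ as follows. If $\pi_i(A_i)=\bot$, choose it arbitrarily. If $\pi_i(A_i)=M$, then $M$ and $B_i$ are rivals, and we choose $c_i\in B_i\setminus M^*$. Let $A'\in\mathcal R_j$ be given by Lemma 2 for these values, and define

$$W=\{i\le j:\ \pi_i(A_i)=\bot\ \text{ or }\ \pi_i(A_i)\ne\pi_i(A'_i)\}.$$

This set is determined by the pair $(A,A')$.

We claim that $S\subseteq W$. Otherwise some $i\in S$ has $\pi_i(A_i)=\pi_i(A'_i)=M\ne\bot$. Then $M\subseteq A'_i$, so $c_i\in A'_i\subseteq M^*$, contrary to the choice of $c_i$.

Outside $S\cup E(A',B)$, equation (2) gives $\pi_i(A_i)=B_i=\pi_i(A'_i)$. Hence $|W|\le|S|+|E(A',B)\setminus S|<2t$.

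Thus $B$ is determined by $(A,A')$ and by its sides on the fewer than $2t$ positions of $W$. ■

### 3.3. Convergence results

**Lemma 4** *Suppose that a procedure, given any positive example $x$, returns at most $L$ rules, among them a correct rule containing $x$. Then $C$ can be learned exactly with at most $k$ calls to the procedure, at most $k(L+1)+1$ equivalence queries, and further time polynomial in $n$, $k$ and $L$.*

**Proof:** Maintain a set $H$ of rules, initially empty, and propose its union. On a positive counterexample, call the procedure and add its output to $H$. On a negative counterexample, delete the rules that contain it.

No correct rule is ever deleted. Each positive counterexample adds a correct rule that was not in $H$, so there are at most $k$ of them. Each negative counterexample undoes at least one of the at most $kL$ insertions. ■

If its lists have size at most $L$, then X-EBL makes at most $nq+nL\gamma|\Omega_r|$ experiments. Also $|\Omega_r|=k^{O(1)}\log^2n$. Lemmas 1, 3 and 4 therefore prove the upper bounds in Theorem 1.

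X-EBL can also replace the enumeration step of A-EBL. Run it on each positive example in a sample of size $s$, and pool the lists. By Lemma 1, the pool contains at most $k$ correct rules that cover all the positive examples. A-EBL's consistency filter and greedy cover then return a consistent hypothesis with at most $k(1+\ln s)$ rules. There are $\gamma^n$ rules in all, so by Occam's razor (Blumer et al., 1987),

$$s=O\Big(\frac{kn}{\epsilon}\log\frac{kn}{\epsilon}+\frac1\epsilon\log\frac1\delta\Big)$$

examples suffice for pac-learning.

### 3.4. Hardness results

**Lemma 5** *If $\Gamma$ has type II, learning narrow DNF reduces to* TSP$(\Gamma)$. *If $\Gamma$ has type III, learning arbitrary DNF does.*

The difficulty is that the learner may experiment on instances that encode no Boolean assignment. We add known rules, called guards, that make those experiments uninformative.

**Proof:** *Choice of values.* For type II, take rivals $M,N$ with $N\subseteq M^*$. Here $M\not\subseteq N$, since otherwise $N$ would contain both. For type III, take rivals with $M\cup N\subseteq D\in\Gamma$, named so that $M\not\subseteq N$. Let $a$ be critical for both, and put $U=M\cup N$.

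Pick $b'\in M\setminus N$, and let $b\preceq b'$ be critical for $M$. Then $b\notin N$ by upward closure, so $a\not\sim b$.

No $c\in U$ has $c\prec a$, because $a$ is critical for both assumptions. No $c\in U$ has $c\prec b$ either: for $c\in M$ this would contradict criticality, and for $c\in N$ it would force $b\in N$. Consequently:

$$\text{if }c\in U,\ e\in\{a,b\}\text{ and }c\not\sim e,\text{ then some assumption contains }c\text{ but not }e.\tag{3}$$

*Encoding.* Let $f$ be a DNF formula on $m$ variables with at most $d$ literals per term, and put $n=2m$. Encode each bit in two positions, with $1$ as $(a,b)$ and $0$ as $(b,a)$. Call a pair of values *legal* if it agrees with one of these two pairs up to $\sim$. Call an instance legal if all its $m$ pairs are legal. A legal instance decodes to a unique assignment.

For each term of $f$, form a *term rule*. Its two sides for a variable are $N\times M$ if the variable occurs positively, $M\times N$ if it occurs negatively, and $M\times M$ if it is absent. A legal instance lies in this rule exactly when its assignment satisfies the term. Every term rule is contained in

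$$Y=\{y\in U^n:\ y_i\notin M\text{ for at most }d\text{ positions }i\}.$$

*A small cover of $Y$.* We construct a family $\mathcal D$ of polynomially many rules that covers $Y$. For type III, take $d=m$ and $\mathcal D=\{D^n\}$.

For type II, take $d=\lfloor\log_2m\rfloor$. Since $N\subseteq M^*$, each $c\in N$ has an assumption $D_c\supseteq M\cup\{c\}$. For each test point $s$ of the rule $N^n$, formed with $\Omega_d$, put $D_{s_1}\times\dots\times D_{s_n}$ in $\mathcal D$. Given $y\in Y$, inequality (1) provides a test point that agrees with $y$ wherever $y_i\notin M$. The corresponding rule contains $y$. The size of $\mathcal D$ is $2^{O(d)}\log^2n=m^{O(1)}$.

*Guards.* Let $(c,c')\in U^2$ be illegal. Since $a\not\sim b$, a pair with an entry equivalent to $a$ and an entry equivalent to $b$ is legal. So there is an $e\in\{a,b\}$ equivalent to neither $c$ nor $c'$. By (3), there are assumptions $P\ni c$ and $P'\ni c'$ that both omit $e$. The product $P\times P'$ contains $(c,c')$ and no legal pair.

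For each rule of $\mathcal D$, each variable, and each illegal pair in $U^2$, form a *guard* by replacing that variable's two sides with the corresponding $P\times P'$. There are at most $mq^2|\mathcal D|$ guards, and they do not depend on $f$. No guard contains a legal instance, and every illegal instance in $Y$ lies in a guard.

*Simulation.* Let $C$ be the union of the term rules and the guards. A legal instance is in $C$ exactly when its assignment satisfies $f$. An illegal instance is in $C$ exactly when it lies in a guard. So an experiment on $C$ can be answered with at most one experiment on $f$.

Examples of $f$ are passed on in encoded form. A hypothesis for $C$, composed with the encoding, is a hypothesis for $f$ with the same error. A counterexample to the composed hypothesis encodes a counterexample to the original one. ■

**Lemma 6** *For every menu,* TSP$(\Gamma)$ *reduces to learning DNF.*

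**Proof:** Encode an instance $y$ by Boolean variables $v_{i,c}$ meaning $y_i=c$. Represent a rule $B$ by the term $\bigwedge_i\bigwedge_{c\notin B_i}\neg v_{i,c}$. For each $i$, add the term $\bigwedge_c\neg v_{i,c}$ and the terms $v_{i,c}\wedge v_{i,c'}$ for $c\ne c'$. The resulting formula agrees with $C$ on encodings and is true everywhere else. The simulation proceeds as in Lemma 5. ■

This completes the proof of Theorem 1.

### 3.5. Discussion

*The boundary of polynomial time.* Theorem 1 uses no unproved assumption. To turn its reductions into lower bounds we use two.

- **(J)** Boolean functions on $m$ variables that depend on at most $\log_2m$ of them cannot be pac-learned in polynomial time from random examples alone. This is the distribution-free form of the junta problem (Blum & Langley, 1997).
- **(O)** There are one-way functions secure against polynomial-size circuits.

Assumption (O) yields a signature scheme, with a deterministic stateless signer, in which such circuits can forge a signature on a new message only with negligible probability, even under a chosen-message attack (Rompel, 1990; Goldreich, 2004).

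**Corollary 1** *Assume (J) and (O). Then* TSP$(\Gamma)$ *is pac-learnable with experiments in polynomial time if and only if $\Gamma$ has type I.*

**Proof:** Type I was treated in Section 3.3. For the other types, Lemma 5 shows that it is enough to rule out a learner for narrow DNF. We use the construction of Angluin and Kharitonov (1995) and observe that it preserves narrowness.

A junta $f$ as in (J) is a narrow DNF formula with at most $m$ terms. We may take $m\ge8$ and constant confidence. Generate signature keys with security parameter $m+\lceil1/\epsilon\rceil$. Let $V(x,\sigma)$ be a 3-CNF formula stating that $\sigma$ consists of a valid signature of $x$ and the gate values of the verification circuit. Then $g=f\vee\neg V$ is a narrow DNF formula of polynomial size.

Run the supposed learner on $g$. Replace each random example $x$ by $(x,\sigma(x))$, computed with the signing key; its label is unchanged. Answer an experiment $(x,\sigma)$ positively if $V$ fails, and with the stored label if $V$ holds and $x$ has already been seen.

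Any other experiment contains a forgery. This has negligible probability, since otherwise fixing a suitable labeled sample would give a polynomial-size forger. So the learner's hypothesis $h$ yields an accurate hypothesis $x\mapsto h(x,\sigma(x))$ for $f$, contradicting (J). ■

Suppose, more strongly, that learning these juntas to some constant accuracy requires time $m^{\Omega(\log m)}$, and that the signatures withstand circuits of size $m^{\log m}$. The same proof then excludes time $(nk)^{o(\log nk)}$ for type II, matching the upper bound when $n$ and $k$ are polynomially related.

*The need for experiments.* Some instance has multiple explanations exactly when two distinct assumptions $M,N$ overlap. Name them so that $M\not\subseteq N$, and take any $a\in M\cap N$ and $b\in M\setminus N$. The term rules of Lemma 5 then reduce DNF learning without experiments to TSP$(\Gamma)$ without experiments. This is the substitution argument of Kearns et al. (1987). So for every type I menu that produces multiple explanations, experiments turn a DNF-hard problem into one solvable in polynomial time.

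*Other theories.* Different gaps may use different menus from a fixed finite collection. It suffices to take their disjoint union, whose type is the largest of their types. The upper bounds also hold if the theory forbids some combinations of assumptions, because every specialization is still a union of rules in our sense.

## 4. Learning rules of comparable generality

For type III menus, a single correct rule can contain exponentially many passing candidates. We now show how to discard them when no correct rule is much larger than another.

**Theorem 2** *Let $\Gamma$ be any fixed menu. Suppose the learner is given $\rho\ge1$ such that $|A|\le\rho|B|$ for all correct rules $A,B$. Then a deterministic algorithm learns $C$ exactly, from experiments and equivalence queries, in time $n^{O(\log(k\rho))}$.*

Taking $\Gamma=\{\{0\},\{1\},\{0,1\}\}$ and $\rho=2^g$ gives the following.

**Corollary 2** *The $k$-term DNF formulas whose term lengths differ by at most $g$ are exactly learnable from membership and equivalence queries, with DNF hypotheses, in deterministic time $n^{O(g+\log k)}$.*

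### 4.1. The modified algorithm

Keep $t$ as before, and put $\lambda=Q^{-t}/2$. Let $u$ be the least even integer satisfying

$$u\ge\max(4,\,2t,\,\ln\rho),\qquad\tfrac32k\theta^u<\lambda,\qquad9k(5/9)^{u/2}<1.$$

Then $u=O(\log(k\rho))$. Put $v=40q^2u$ and $w=u+v$, and form test points with $r=u$.

Call a prefix $B$ of length $j$ *dominated* if strictly enlarging exactly $w$ of its sides, within $\Gamma$, can give a prefix $B'$ with

$$\Pr_{\Omega_r}[y(B',\omega)\in C_j]\ge\lambda.$$

Exhaustive search decides this in time $n^{O(u)}$.

We modify X-EBL in three ways. Omit step 1, so that $z=x$. Take $K_i=\Gamma(x_i)$. In step 3, keep only prefixes that pass and are not dominated.

The result now depends on the order of the positions. Let $J$ be the power of two with $n\le J<2n$. Identify $\mathrm{GF}(J)$ with $\{0,\dots,J-1\}$, and identify the positions with distinct field elements. Each polynomial $h$ of degree less than $v$ orders the positions by increasing $h(i)$, with ties broken by index. We run the modified algorithm for each of these $J^v=n^{O(u)}$ orders and return the union of the lists.

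### 4.2. Analysis

Alongside $E(A,B)$, define $G(A,B)=\{i:B_i\subsetneq A_i\}$. The prefixes $A$ and $B$ differ exactly on $E(A,B)\cup G(A,B)$.

**Lemma 7** *For every order and every $j$, $|L_j|\le k(n\gamma+1)^{t+w}$.*

**Proof:** Let $B\in L_j$. By Lemma 2, some $A\in\mathcal R_j$ intersects $B$ and has $|E(A,B)|<t$.

Suppose that $|G(A,B)|\ge w$. Form $B'$ by replacing $B_i$ with $A_i$ at $w$ of these positions. Then $E(A,B')=E(A,B)$, and $A$ intersects $B'$. The event $y(B',\omega)\in A$ therefore depends on fewer than $t$ blocks and has uniform probability at least $Q^{-t}$. By (1), $B$ is dominated, a contradiction.

So $B$ differs from $A$ in fewer than $t+w$ positions. ■

Fix a correct rule $R$ containing $x$. Call an order *good* if the following holds for every correct rule $A$: each initial segment containing fewer than $u$ positions of $E(A,R)$ contains fewer than $v$ positions of $G(A,R)$.

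**Lemma 8** *For a good order, $R\in L_n$.*

**Proof:** Every prefix of $R$ passes, so it suffices to show that none is dominated. Suppose the prefix $B$ of length $j$ is dominated by way of $B'$.

If every $A\in\mathcal R_j$ had $|E(A,B')|\ge u$, then (1) would give

$$\Pr_{\Omega_r}[y(B',\omega)\in C_j]\le\tfrac32k\theta^u<\lambda.$$

So some $A\in\mathcal R_j$ has $|E(A,B')|<u$. Since $E(A,B)\subseteq E(A,B')$, we have $|E(A,B)|<u$.

More than $v$ of the $w$ enlarged positions lie outside $E(A,B')$. At each of them $B_i\subsetneq B'_i\subseteq A_i$, so $|G(A,B)|>v$. As $A$ is a prefix of a correct rule, the order is not good. ■

**Lemma 9** *At least one of the orders is good.*

**Proof:** Choose $h$ uniformly at random, so that the values $h(i)$ are uniform and $v$-wise independent. Fix a correct rule $A$, and write $E=E(A,R)$ and $G=G(A,R)$.

The ratio $|A_i|/|R_i|$ is at least $q/(q-1)$ on $G$, at least $1/q$ on $E$, and equal to $1$ elsewhere. Hence

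$$\Big(\frac q{q-1}\Big)^{|G|}q^{-|E|}\le\rho.$$

Using $\ln\frac q{q-1}\ge\frac1q$ and $\ln\rho\le u$, we obtain $|G|\le q^2(|E|+u)$.

If $|E|\le4u$, then $|G|\le5q^2u<v$, and every order meets the condition for $A$.

Otherwise, let $\tau=\lceil4uJ/|E|\rceil\le J$, and consider the initial segment $I=\{i:h(i)<\tau\}$. Each position lies in $I$ with probability $p=\tau/J$. The mean $\mu=p|E|$ of $|I\cap E|$ lies between $4u$ and $4u+1$. Therefore $p|G|\le\frac54q^2\mu\le7q^2u$, and

$$\Pr[\,|I\cap G|\ge v\,]\le\binom{|G|}{v}p^v\le\Big(\frac{7e}{40}\Big)^v\le2^{-v}.$$

For the lower tail we use an inequality of Bellare and Rompel (1994). If $u\ge4$ is even and $X$ is a sum of $u$-wise independent $[0,1]$-valued variables with mean $\mu$, then for $\alpha>0$,

$$\Pr[\,|X-\mu|\ge\alpha\,]\le8\Big(\frac{u\mu+u^2}{\alpha^2}\Big)^{u/2}.$$

Taking $\alpha=3\mu/4$ and using $u\le\mu/4$ gives $\Pr[\,|I\cap E|<u\,]\le8(5/9)^{u/2}$.

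If neither bad event occurs, every initial segment with fewer than $u$ positions of $E$ lies inside $I$, and so has fewer than $v$ positions of $G$. The condition for $A$ thus fails with probability at most $9(5/9)^{u/2}<1/k$. A union bound over the correct rules finishes the proof. ■

By Lemmas 7, 8 and 9, the procedure runs in time $n^{O(u)}$ and lists every correct rule containing $x$. Theorem 2 follows from Lemma 4.

Polynomial time is unlikely even for terms of equal length. Every term of a narrow formula can be expanded into at most $m$ terms of length exactly $\lfloor\log_2m\rfloor$. So the lower bounds of Section 3.5 apply, under the same assumptions, to Corollary 2 with $g=0$.

## 5. Related work

### 5.1. Other research in EBL

The specialization problem, the encoding of assumptions as alternative clauses, and the selection of rules by set cover are taken from Cohen (1992). His efficiency guarantee requires that all proofs of an example can be generated in polynomial time. The use of experiments to eliminate explanations is due to Rajamoney and DeJong (1988). We model an experiment as a membership query, which reveals only the label of an instance.

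### 5.2. Research in learning with queries

Step 1 of X-EBL is the descent used for monotone DNF by Valiant (1984) and Angluin (1988), and generalized in the monotone theory of Bshouty (1995). For menus without rivals, that step alone identifies a correct rule. The new case is that of rivals, where the main point is the two-rule argument of Lemma 3.

Growing candidates one coordinate at a time, while bounding the number that survive, follows Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). Covering malformed queries with known terms follows Angluin and Kharitonov (1995). Lemma 5 shows that every menu not of type I permits such a covering.

Beimel and Kushilevitz (1998) learn unions of boxes in high dimension when the boxes are logarithmically few, are disjoint, or each depend on a constant number of variables. Our polynomial-time result needs none of these conditions, and restricts the menu of sides instead.

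The closest work to Section 4 is Alman et al. (2025a). They also expand and prune a list of terms that behave like implicants, and they reach distant terms by random walks. They handle term lengths that differ by a polylogarithmic amount, and they suggest that their methods should extend to exact learning. We replace the walks with prefix search and the domination test. Random orders of the variables are used for a different purpose by Alman et al. (2025b), who learn arbitrary $k$-term DNF in time $\mathrm{poly}(n)\,2^{\tilde O(\sqrt k)}$.

### 5.3. Other classification results

Dalmau (1999) and ten Cate (2026) classify learning problems by the Boolean functions from which formulas are built. Chepoi et al. (2010) classify satisfiability for many-valued formulas whose literals come from a fixed set family. Creignou and Zanuttini (2006) classify the problem of deciding whether an abductive explanation exists. In our setting explanations are easy to find, and the task is to identify correct ones. We know of no earlier classification of query learning by the family of permitted sides.

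## 6. Further work

We have shown that type II problems are at least as hard as narrow DNF, but we have no reduction in the other direction. We also have not determined the best exponent of $k$ for a given type I menu.

A larger problem is to classify theories whose gaps interact. Our upper bounds apply to them, but interaction can make a hard menu easy. For example, DNF formulas with at most one negated variable per term are learnable in polynomial time (Angluin et al., 1992).

Finally, X-EBL has not been tested empirically, and its analysis does not allow noise.

## 7. Conclusion

For theories with independent gaps and a fixed finite menu, the value of experimentation is governed by how rival assumptions overlap. If no assumption lies within the reach of a rival, experiments reduce exponentially many explanations to a list whose length is polynomial in the number of correct rules and independent of the number of gaps. If two rivals lie in a common assumption, the problem is equivalent to learning DNF. Every remaining menu is learnable in quasi-polynomial time and is at least as hard as narrow DNF. For any menu, quasi-polynomial time also suffices when the correct rules have comparable generality.
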